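# Tail-index thresholds for Gaussian-kernel adaptive estimation in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive estimator of Chen, Wang and Yao maximizes a local likelihood built from a leave-one-out Gaussian kernel density estimate of least squares residuals. We ask how heavy the error tails may be. We assume a smooth error density with polynomial tails of index $\nu>2$, a bounded parameter set, and bandwidths $h\asymp n^{-1/5}$ and $h_0=h/\log n$. At a fixed interior point, the estimator is equivalent to the known-density estimator, apart from a bias inherited from the residuals, if and only if $\nu>4$. For $\nu\le4$ it converges more slowly than least squares and has a symmetric stable limit of index $\nu/(\nu+1)$. In the $L^p$ norm, for $\nu>5/2$, the threshold is $5p$, so it is 10 for integrated squared error. We also determine the first-order path of the EM algorithm. Adding $n^{-1/2}$ to the density estimate and centring the residuals restores equivalence with the known-density estimator, uniformly in the index variable, for every $\nu>2$.

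*AMS subject classifications:* 62G08, 62G20, 62G32

*Keywords:* Adaptive estimation; EM algorithm; Heavy tails; Stable laws; Varying coefficient models

## 1. Introduction

Varying coefficient models [7] let the effects of covariates change with an index such as time or age; see [4] for a review. For a response $y$, a covariate vector $\mathbf x\in\mathbb R^d$ with first entry 1, and an index $u\in[0,1]$, the model is

$$y=\mathbf x^T\mathbf g(u)+\epsilon. \tag{1.1}$$

Here $\mathbf g$ is an unknown smooth function, and $\epsilon$ is independent of $(u,\mathbf x)$ with mean zero and unknown density $f$. The local likelihood estimator that uses the true $f$ will be called the oracle.

Estimators that imitate a known-density estimator go back to Stone [13] and Bickel [1], and were brought to nonparametric regression by Linton and Xiao [9]. Proofs of adaptivity ordinarily keep the denominator of the estimated score away from zero, by trimming or by adding a small constant [1,9,11]. Recently, Young, Shah and Samworth [16] obtained an adaptive local polynomial estimator from a consistent conditional score estimate, using cross-fitting and reweighting.

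Chen, Wang and Yao [3] proposed a simpler procedure for (1.1), related to those in [14,15]. It has no trimming, and its Gaussian density kernel gives an EM algorithm with a closed-form update. They derived the limit law of the oracle and transferred it to their estimator by an appeal to [9]. Their error conditions admit Student's $t_3$ law, which is also one of their examples.

Leave-one-out likelihoods are known to be sensitive to isolated observations. For bandwidth selection this was shown by Schuster and Gregory [12], Hall [6], and Broniatowski, Deheuvels and Devroye [2]. To our knowledge, the effect on an adaptive regression estimator has not been determined.

In this article, we determine it for smooth densities with tails of order $|v|^{-\nu-1}$, $\nu>2$, at the bandwidths recommended in [3]. The difference between the estimator and the oracle turns out to be a constant shift plus a weighted sum of nearest-neighbour spacings of the errors. The spacings are negligible at a fixed interior point exactly when $\nu>4$. For $\nu>5/2$, they are negligible in $L^p$ exactly when $\nu>5p$. Otherwise they dominate the error, and we find the rate and the limit law. In particular, with the Gaussian kernel, Theorems 2.1 and 2.2 of [3] fail for $t_3$ errors, although the known-density calculation there is unaffected. We then show that two small changes give the oracle behaviour for every $\nu>2$.

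Section 2 describes the estimator and states the results. Section 3 gives examples, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2. Adaptive estimation under polynomial tails

### 2.1. The estimator

For a sample from (1.1), a point $u_0$, a kernel $K$ and a bandwidth $h$, put

$$t_i=(u_i-u_0)/h,\qquad K_i=K(t_i),\qquad \mathbf z_i=(\mathbf x_i^T,t_i\mathbf x_i^T)^T,\qquad \mathbf M=\frac1{nh}\sum_iK_i\mathbf z_i\mathbf z_i^T.$$

The local parameter is $\theta_0=(\mathbf g(u_0)^T,h\mathbf g'(u_0)^T)^T$, and we write $v_i=v_i(\theta)=y_i-\mathbf z_i^T\theta$. Let $\tilde{\mathbf g}$ be the local linear least squares estimator with the same $K$ and $h$, and let $\tilde\epsilon_j=y_j-\mathbf x_j^T\tilde{\mathbf g}(u_j)$. With $\phi_s$ denoting the $N(0,s^2)$ density, the criterion of [3] is

$$Q(\theta)=\frac1{nh}\sum_iK_i\log\tilde f_i(v_i),\qquad \tilde f_i(v)=\frac1n\sum_{j\ne i}\phi_{h_0}(v-\tilde\epsilon_j). \tag{2.1}$$

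Let $\hat\theta$ maximize $Q$ over a fixed large ball $\Theta$. The oracle $\hat\theta^o$ maximizes over $\Theta$ the criterion $Q^o$ in which $f$ replaces $\tilde f_i$. Their first $d$ coordinates are denoted by $\hat{\mathbf g}(u_0)$ and $\hat{\mathbf g}^o(u_0)$.

### 2.2. Computation: the EM step

The E-step of [3] computes weights $p_{ij}\propto\phi_{h_0}(v_i-\tilde\epsilon_j)$, $j\ne i$, that sum to one over $j$. The M-step regresses $y_i-\sum_jp_{ij}\tilde\epsilon_j$ on $\mathbf z_i$ with weights $K_i$. Define

$$\gamma_i(\theta)=v_i-\sum_{j\ne i}p_{ij}\tilde\epsilon_j=-h_0^2(\log\tilde f_i)'(v_i).$$

**Proposition 2.1.** *The EM iteration is*

$$\theta^{(k+1)}=\theta^{(k)}+h_0^2\mathbf M^{-1}\nabla Q(\theta^{(k)}),\qquad \nabla Q=\frac1{nhh_0^2}\sum_iK_i\mathbf z_i\gamma_i. \tag{2.2}$$

*If $D<D'$ are the two smallest distances $|v_i-\tilde\epsilon_j|$, $j\neq i$, and $D$ is attained at $j^*$, then*

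$$|\gamma_i|\le D+h_0\sqrt{2\log n},\qquad |\gamma_i-(v_i-\tilde\epsilon_{j^*})|\le\frac{2h_0^2\log n}{D'-D}. \tag{2.3}$$

*The first bound also holds when $D=D'$.*

Identity (2.2) is of the mean shift type [5], and the first bound in (2.3) is close to one used in empirical Bayes estimation [8].

Thus an isolated observation receives a score equal to its distance from the nearest residual divided by $h_0^2$. The largest error near $u_0$ has order $(nh)^{1/\nu}$, and its nearest neighbour in the whole sample is at a distance of order $h(nh)^{1/\nu}$. Its contribution to $\nabla Q$ therefore has order

$$\kappa_n=\frac{(nh)^{1/\nu}}{nh_0^2}.$$

### 2.3. Asymptotic results

Conditions 1–5 of the Appendix are assumed throughout. In particular,

$$|v|^{\nu+1}f(v)\to c_\pm\in(0,\infty)\ \text{ as }v\to\pm\infty,\qquad \nu>2,\qquad h\asymp n^{-1/5},$$

and $h_0/h$ tends to zero no faster than a negative power of $\log n$.

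Let $q$ be the density of $u$, and put $\Gamma(u)=E(\mathbf x\mathbf x^T\mid u)$, $\mu_2=\int t^2K(t)dt$, $\mathcal I=\int f'^2/f$ and $\beta=\nu/(\nu+1)$. Let $\mathbf e$ denote the first coordinate vector, and set

$$\Omega=\mathcal I\,q(u_0)\,\mathrm{diag}(1,\mu_2)\otimes\Gamma(u_0),\qquad B_n=\tfrac12h^2\mu_2E\{\mathbf x^T\mathbf g''(u)\},\qquad r_n=h^2+\kappa_n.$$

Finally, let $G_i=\epsilon_i-\epsilon_{j(i)}$, where $\epsilon_{j(i)}$ is the error closest to $\epsilon_i$ among the other $n-1$, and define

$$Z_n=\frac1{h(nh)^{1/\nu}}\sum_iK_i\mathbf z_iG_i.$$

**Theorem 2.1.** *Under Conditions 1–5, for fixed $u_0\in(0,1)$,*

$$\hat\theta=\hat\theta^o+B_n\mathbf e+\kappa_n\Omega^{-1}Z_n+o_p(r_n). \tag{2.4}$$

*The same expansion holds for every sequence of stationary points of $Q$ whose distance from $\theta_0$ tends to zero in probability. Moreover, $Z_n\xrightarrow{D}Z$, where $Z$ is symmetric $\beta$-stable with*

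$$-\log Ee^{iw^TZ}=\frac{\pi(c_+^{1-\beta}+c_-^{1-\beta})\,q(u_0)}{2^{1+\beta}(\nu+1)\sin(\pi\beta/2)}\int K(t)^\beta\,E\big\{|(w_1+tw_2)^T\mathbf x|^\beta\,\big|\,u=u_0\big\}dt \tag{2.5}$$

*for $w=(w_1^T,w_2^T)^T$. Consequently:*

*(a) if $\nu>4$, then $\sqrt{nh}\,(\hat\theta-\hat\theta^o-B_n\mathbf e)\to0$ in probability;*

*(b) if $2<\nu\le4$, then $\kappa_n\sqrt{nh}\to\infty$ and $\kappa_n^{-1}(\hat\theta-\theta_0)\xrightarrow{D}\Omega^{-1}Z$.*

In case (b) the limit has no mean, and no consistent local maximizer attains the rate $n^{-2/5}$. In case (a) the variance is that of the oracle, but the intercept also carries the average bias $B_n$ of the initial fit.

When the whole curve is considered, the largest errors of the entire sample matter. Let $\|\cdot\|_p$ be the $L^p$ norm, taken over $[0,1]$ for coefficient functions, and put

$$R_{n,p}=\frac{n^{1/\nu}h^{1/p}}{nhh_0^2}.$$

Consider a Poisson process on $\mathbb R\setminus\{0\}$ with intensity $c_\pm|\xi|^{-\nu-1}$ on the two half-lines. Let $D_k$ be the distance from its $k$th point to the nearest other point. Let $(u_k,\mathbf x_k)$ be independent copies of $(u,\mathbf x)$, independent of the process.

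**Theorem 2.2.** *Assume Conditions 1–5 with $\nu>5/2$, and let $1\le p\le\infty$.*

*(a) If $\nu>5p$, then $\|\hat{\mathbf g}-\hat{\mathbf g}^o-B_n\mathbf e\|_p=o_p(n^{-2/5})$.*

*(b) If $\nu\le5p$, then $n^{2/5}R_{n,p}\to\infty$ and*

$$\frac{\|\hat{\mathbf g}-\mathbf g\|_p}{R_{n,p}}\xrightarrow{D}\frac{\|K\|_p}{\mathcal I}\left\|\left\{\frac{D_k\,|\Gamma(u_k)^{-1}\mathbf x_k|}{q(u_k)}\right\}_{k\ge1}\right\|_{\ell^p}.$$

*The limit is almost surely finite and positive.*

The next result describes what the algorithm computes after any number of steps.

**Theorem 2.3.** *Assume Conditions 1–5 and fix $u_0\in(0,1)$. Start the EM algorithm at $\theta^{(0)}=\theta_0+O_p(h^2)$, for instance at the least squares estimate. Then, uniformly in $k\ge0$,*

$$\theta^{(k)}-\theta^{(0)}=\{1-(1-\mathcal Ih_0^2)^k\}\,\{\hat\theta-\theta^{(0)}+o_p(r_n)\}.$$

Thus of order $h_0^{-2}$ iterations are needed to cover a fixed fraction of the distance to $\hat\theta$. When $\nu\le4$, every iterate is, to first order, the starting value plus a multiple of $\Omega^{-1}Z_n$. This displacement reaches the size of a standard error after only $h^2/(\kappa_nh_0^2)=o(h_0^{-2})$ iterations.

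### 2.4. A corrected estimator

We consider two ways to change (2.1):

1. Replace $\tilde f_i$ by $\tilde f_i+n^{-1/2}$.
2. Keep the term $j=i$ in the density estimate.

In either case, let $\check\theta$ be the maximizer over $\Theta$ plus $(n^{-1}\sum_j\tilde\epsilon_j)\mathbf e$. The last step amounts to centring the residuals.

**Theorem 2.4.** *Under Conditions 1–5,*

$$\sup_{0\le u_0\le1}|\check\theta-\hat\theta^o|=o_p(n^{-2/5})$$

*holds for modification 1 when $\nu>2$, and for modification 2 when $\nu>3$.*

Modification 1 only adds a constant to the denominator of the E-step, so the M-step remains a weighted least squares fit. Neither the added constant [11] nor correction by an average residual [16] is a new device. The theorem shows that together they suffice here, without sample splitting. Modification 2 shows that, at least for $\nu>3$, the loss of rate is caused by leaving one out.

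## 3. Examples

The following are consequences of the theorems; we report no simulations.

**Example 1** (*Student errors*). The $t_\nu$ law satisfies Condition 3 for $\nu>2$. Table 1 gives the exact order in probability of the error of $\hat{\mathbf g}$. Least squares has order $n^{-2/5}$ in the first two error columns for every row.

**Table 1.** Order of the error when $h\asymp n^{-1/5}$ and $h_0=h/\log n$.

| Errors | Fixed point | $L^2$ norm | Supremum norm |
|---|---|---|---|
| $t_3$ | $n^{-1/3}\log^2n$ | $n^{-1/6}\log^2n$ | $n^{-1/15}\log^2n$ |
| $t_4$ | $n^{-2/5}\log^2n$ | $n^{-1/4}\log^2n$ | $n^{-3/20}\log^2n$ |
| $t_5$ | $n^{-2/5}$ | $n^{-3/10}\log^2n$ | $n^{-1/5}\log^2n$ |
| $t_{10}$ | $n^{-2/5}$ | $n^{-2/5}\log^2n$ | $n^{-3/10}\log^2n$ |
| $t_{20}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-7/20}\log^2n$ |

For $t_3$, we have $\mathcal I^{-1}=3/2$ and $E\epsilon^2=3$, so the oracle halves the variance of least squares. Modification 1 achieves this gain. The uncorrected estimator has a slower rate than least squares and a $3/4$-stable limit.

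**Example 2** (*Inherited bias*). Take the intercept $g_1(u)=e^{2u-1}$ from Model 1 of [3], with $u$ uniform and $\nu>4$. Let the other covariates be bounded, centred and independent of $u$. Then $E\{\mathbf x^T\mathbf g''(u)\}=2(e-e^{-1})\approx4.70$, whereas $g_1''(1/2)=4$. At $u_0=1/2$, the asymptotic bias of the intercept is more than twice that of the oracle.

## 4. Discussion

The thresholds 4 and $5p$ refer to the bandwidths in Condition 5. We have not treated other bandwidth orders, cross-validated bandwidths, or tails lighter than polynomial. Also open are the $L^p$ behaviour for $2<\nu\le5/2$ and modification 2 for $2<\nu\le3$. The results are asymptotic, so they do not contradict the experiments of [3] at $n=200$ and $400$.

The initial fit enters the proofs only through Lemma A.1. Any other initial estimator satisfying the first bound of that lemma may be used, with $B_n$ replaced by its average error. The procedures of [14,15] also rest on kernel likelihoods of residuals, and it would be useful to find their thresholds.

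## Appendix

**Conditions.**

1. $K$ is a symmetric Lipschitz probability density, and $K(t)+|K'(t)|\le Ce^{-|t|}$ almost everywhere. The Gaussian and Epanechnikov kernels qualify.
2. The observations are i.i.d., $\epsilon$ is independent of $(u,\mathbf x)$, and $\mathbf x$ is bounded with first entry 1. The density $q$ is continuous and positive on $[0,1]$. The conditional law of $\mathbf x$ is weakly continuous in $u$, and every $\Gamma(u)$ is positive definite.
3. $f$ is positive with mean zero, and $\rho=\log f$ has bounded derivatives of orders 1 to 4. Also $|v|^{\nu+1}f(v)\to c_\pm\in(0,\infty)$ as $v\to\pm\infty$, with $\nu>2$.
4. $\mathbf g\in C^2[0,1]$, and $\Theta$ is a closed ball whose interior contains $(\mathbf g(u)^T,\mathbf 0^T)^T$ for all $u$.
5. $h\asymp n^{-1/5}$, $h_0/h\to0$, and $h_0\ge h(\log n)^{-C}$ for some $C$.

**Notation and preliminaries.** Put $m=nh$, so that $n\asymp h^{-5}$ and $m\asymp h^{-4}$. Write $\vartheta=\theta-\theta_0$ and $a_i=v_i-\epsilon_i$. Condition 3 gives, for $k\le4$ and $s>0$,

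$$|f^{(k)}|\le Cf,\quad f(v+a)\le C(1+|a|)^{\nu+1}f(v),\quad \int\sqrt f<\infty,\quad \int\min(f,s)\le Cs^\beta. \tag{A.1}$$

We write $X\lesssim Y$ if, with probability tending to one, $|X|\le(\log n)^CY$ simultaneously for all indices involved and all $u_0\in[0,1]$, $\theta\in\Theta$ and $|v|\le n$. When such a bound comes from Bernstein's inequality, uniformity follows from a union bound over a grid of polynomially small mesh and polynomial Lipschitz bounds.

Split $[0,1]$ into $\lceil1/h\rceil$ equal blocks $I_l$. By Bernstein's inequality, the following hold with probability tending to one:

- Each block contains at most $Cm$ design points.
- The eigenvalues of $\mathbf M$ are bounded away from zero and infinity, uniformly in $u_0$. The same is true with $K_i/(1+t_i^2)$ in place of $K_i$.

Also $\mathcal I\mathbf M-\Omega=o_p(1)$ uniformly for $u_0$ at distance at least $h\log^2n$ from the boundary. Until the proof of Theorem 2.1, concentration inequalities are applied conditionally on such a design.

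For $u_0\in I_l$, let $\mathcal W=\{i:\operatorname{dist}(u_i,I_l)\le h\log^2n\}$. Then $|\mathcal W|\lesssim m$, and $a_i\lesssim|\vartheta|+h^2$ for $i\in\mathcal W$. With probability tending to one, $\max_i|\epsilon_i|\le n/2$ and all scores are polynomially bounded. The terms $i\notin\mathcal W$ in the gradients below are then smaller than every power of $n$, and we omit them.

We need some standard facts about the oracle. Since

$$E\{\rho(\epsilon+a)-\rho(\epsilon)\}\le-\int\{\sqrt{f(v+a)}-\sqrt{f(v)}\}^2dv\le-c\min(a^2,1),$$

and $\rho',\rho'',\rho'''$ are bounded, Bernstein's inequality gives, uniformly in $u_0$ and $\theta$,

$$Q^o(\theta)-Q^o(\theta_0)\le-c|\vartheta|^2+o_p(1),\qquad \nabla^2Q^o(\theta)=-\mathcal I\mathbf M+O(|\vartheta|)+o_p(1). \tag{A.2}$$

The vector $\nabla Q^o(\theta_0)$ has mean $O(h^2)$ and sub-Gaussian fluctuations of order $m^{-1/2}$. Hence $\hat\theta^o-\theta_0\lesssim h^2$, and this difference is $O_p(h^2)$ at a fixed point and in $L^p$ for $p<\infty$. On any shrinking neighbourhood of $\theta_0$,

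$$\nabla Q^o(\theta)=-\{\mathcal I\mathbf M+o_p(1)\}(\theta-\hat\theta^o). \tag{A.3}$$

**Proof of Proposition 2.1.** The response in the M-step is $\mathbf z_i^T\theta^{(k)}+\gamma_i(\theta^{(k)})$, which gives (2.2). Put $s_j=|v_i-\tilde\epsilon_j|$. Since $p_{ij}\le\exp\{-(s_j^2-D^2)/(2h_0^2)\}$,

$$\sum_jp_{ij}(s_j^2-D^2)\le2h_0^2\sum_jp_{ij}\log(1/p_{ij})\le2h_0^2\log n.$$

Jensen's inequality gives the first bound in (2.3). For the second, use $|\tilde\epsilon_j-\tilde\epsilon_{j^*}|\le s_j+D\le(s_j^2-D^2)/(D'-D)$ for $j\ne j^*$. □

Let $\delta_j=\epsilon_j-\tilde\epsilon_j=\mathbf x_j^T(\tilde{\mathbf g}-\mathbf g)(u_j)$ and $\bar\delta=n^{-1}\sum_j\delta_j$. Let $\Delta_l$ be the supremum norm plus the total variation of $\tilde{\mathbf g}-\mathbf g$ on $I_l$.

**Lemma A.1.** *We have $\sum_l\Delta_l^2=O_p(h^3)$ and $\bar\delta=B_n+o_p(h^2)$.*

*Proof.* Write $\tilde{\mathbf g}(u)=\sum_k\mathbf w_k(u)y_k$. The least squares formula and the design bounds give

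$$|\mathbf w_k(u)|+h|\mathbf w_k'(u)|\le Cm^{-1}e^{-|u_k-u|/(2h)}.$$

So $\sum_k\mathbf w_k\epsilon_k$ has second moment $O(1/m)$, and its derivative has second moment $O\{1/(mh^2)\}$. The weights reproduce linear coefficient functions. Subtracting the tangent of $\mathbf g$ at a point of $I_l$ shows that the bias is $O(h^2)$ on $I_l$, with derivative $O(h)$. Thus the conditional second moment of $\Delta_l$ is $O(h^4)$, which proves the first claim.

The noise part of $\bar\delta$ is an average of the $\epsilon_k$ with bounded coefficients, so it is $O_p(n^{-1/2})$. At distance at least $h\log^2n$ from the boundary, the bias is $\frac12h^2\mu_2\mathbf g''(u)+o_p(h^2)$ uniformly, by convergence of the local moment matrices. The remaining design points form a vanishing fraction. □

It follows that $\sum_l\Delta_l=O_p(h)$ and $\max_j|\delta_j|=O_p(h^{3/2})=o_p(h_0)$. For any numbers $X_j$, summation by parts gives

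$$\Big|\sum_{u_j\in I_l}\delta_jX_j\Big|\le\Delta_l\max_{J}\Big|\sum_{u_j\in J}\mathbf x_jX_j\Big|, \tag{A.4}$$

where $J$ ranges over subintervals of $I_l$. This inequality handles the dependence between the initial fit and the errors.

Let $\tilde f=n^{-1}\sum_j\phi_{h_0}(\cdot-\tilde\epsilon_j)$, and write $\tilde f=F+P$ with

$$F=\frac1n\sum_{j\notin\mathcal W}\phi_{h_0}(\cdot-\epsilon_j)+\frac{|\mathcal W|}n\,f*\phi_{h_0}.$$

The function $F$ does not depend on the errors in $\mathcal W$.

**Lemma A.2.** *For $k=0,1,2$,*

$$(F-f)^{(k)}\lesssim h^{-k}(h^2\sqrt f+h^4),\qquad P^{(k)}\lesssim h^{-k}(h^2f+h^{5/2}\sqrt f+h^4).$$

*Proof.* By (A.1) and Bernstein's inequality, a centred sum of at most $N$ terms $\phi_{h_0}^{(k)}(v-\epsilon_j)$, with bounded fixed weights, is

$$\lesssim h^{-k}\{(Nf(v)/h)^{1/2}+1/h\}. \tag{A.5}$$

Take $N=n$ and use $|(f*\phi_{h_0}-f)^{(k)}|\le Ch_0^2f$ to get the first bound. Next,

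$$P(v)=\frac1n\sum_{j\in\mathcal W}\{\phi_{h_0}(v-\epsilon_j)-f*\phi_{h_0}(v)\}+\frac1n\sum_j\{\phi_{h_0}(v-\epsilon_j+\delta_j)-\phi_{h_0}(v-\epsilon_j)\}.$$

The first sum is covered by (A.5) with $N\lesssim m$. Since $|\delta_j|\le h_0$, the $k$th derivative of a summand in the second is

$$\delta_j\phi_{h_0}^{(k+1)}(v-\epsilon_j)+O\{\delta_j^2h_0^{-k-2}\phi_{2h_0}(v-\epsilon_j)\}.$$

Replacing $\phi_{h_0}^{(k+1)}(v-\epsilon_j)$ by its mean contributes $\bar\delta(f*\phi_{h_0})^{(k+1)}\lesssim h^2f$. By (A.4) and (A.5), the centred part is

$$\lesssim n^{-1}\Big(\sum_l\Delta_l\Big)h^{-k-1}\{(mf/h)^{1/2}+1/h\}\lesssim h^{-k}(h^{5/2}\sqrt f+h^4).$$

The Taylor remainders contribute

$$\lesssim n^{-1}\Big(\sum_l\Delta_l^2\Big)h^{-k-2}(mf+1/h)\lesssim h^{-k}(h^2f+h^5).\qquad\square$$

We now separate moderate from large errors. Fix $0<\lambda<4/(\nu+1)$ and put $\Lambda=h^{-\lambda}$. Let $\chi(v)=\chi_0(v/\Lambda)$, where $0\le\chi_0\le1$ is smooth, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. On the support of $\chi$, the ratio $f/h^4$ exceeds a positive power of $n$. For $b\in\{0,n^{-1/2}\}$, put $S_i=\{\log(\tilde f_i+b)\}'$ and $\rho_b=\log(f+b)$.

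**Lemma A.3.** *Uniformly in $u_0$ and $\theta$,*

$$-\frac1m\sum_{i\in\mathcal W}K_i\mathbf z_i\chi(v_i)(S_i-\rho_b')(v_i)=\mathcal IB_n\mathbf M\mathbf e+o_p(h^2)+\mathrm{Rem},$$

*where $\mathrm{Rem}\lesssim h^{3-\lambda}+h^2|\vartheta|$. The same holds with $\tilde f$ in place of $\tilde f_i$.*

*Proof.* **Step 1: linearization.** Put $\omega=(\tilde f-f)/(f+b)=\omega_F+\omega_P$, where $\omega_P=P/(f+b)$. On the support of $\chi$, Lemma A.2 gives $\omega\lesssim h^2/\sqrt f$ and $\omega'\lesssim h/\sqrt f$. The first of these bounds is polynomially small. Also $(\tilde f-\tilde f_i)^{(k)}\lesssim h^{4-k}$. Therefore

$$S_i-\rho_b'-\omega'\lesssim h^3/f.$$

By (A.1) and Bernstein's inequality,

$$h^3\sum_{i\in\mathcal W}\frac{\chi(v_i)}{f(v_i)}\lesssim h^3\sum_{i\in\mathcal W}\frac{1\{|\epsilon_i|\le3\Lambda\}}{f(\epsilon_i)}\lesssim h^3m\Lambda\asymp\Lambda/h. \tag{A.6}$$

So $S_i-\rho_b'$ may be replaced by $\omega'$.

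**Step 2: fluctuations.** For a function $\Phi$, define

$$\mathbb G\Phi=\sum_{i\in\mathcal W}K_i\mathbf z_i\Big\{\Phi(v_i)-\int\Phi(v)f(v-a_i)dv\Big\}.$$

Given the errors outside $\mathcal W$, the terms of $\mathbb G(\chi\omega_F')$ are independent. They are $\lesssim1/h$ and have total variance $\lesssim mh^2\Lambda$. Thus $\mathbb G(\chi\omega_F')\lesssim\sqrt\Lambda/h$.

For $\Phi=\chi\omega_P'$, cover the support of $\chi$ by disjoint cells $A$ of length $h$, and put $f_A=\inf_Af$. By Lemma A.2,

$$\sup_A|\Phi|+\int_A|\Phi'|\lesssim h+h^{3/2}f_A^{-1/2}+h^3/f_A.$$

On cells with $f_A<h^3$ we have $\Phi\lesssim h^3\chi/f$. By (A.6) and the corresponding bound for the integral, these cells together contribute $\lesssim\Lambda/h$.

On the other cells, Bernstein's inequality gives $\mathbb G1_J\lesssim(mhf_A)^{1/2}$ for all intervals $J\subset A$. Here uniformity follows by bracketing the indicators on a grid, since an interval of length $n^{-2}$ around a grid point contains $\lesssim1$ of the $v_i$. Integration by parts on each cell bounds the contribution of these cells by

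$$\sum_A(h+h^{3/2}f_A^{-1/2})(mhf_A)^{1/2}\lesssim h^{-3/2}+\Lambda/h,$$

where we used $\int\sqrt f<\infty$. Hence $m^{-1}\mathbb G(\chi\omega')\lesssim h^{5/2}+h^{3-\lambda}$.

**Step 3: the mean.** Integration by parts gives

$$-\int\chi\omega'f(\cdot-a)=\int(\tilde f-f)\psi_a,\qquad \psi_a=\frac{\{\chi f(\cdot-a)\}'}{f+b}.$$

We have $\psi_{a_i}-\psi_0\lesssim|a_i|$ and $\int_{-2\Lambda}^{2\Lambda}|\tilde f-f|\lesssim h^2$. So replacing $\psi_{a_i}$ by $\psi_0$ costs $\lesssim h^2(|\vartheta|+h^2)$.

The function $\psi_0$ and its first two derivatives are bounded uniformly in $n$. Therefore

$$\int(\tilde f-f)\psi_0=\frac1n\sum_j\{\psi_0(\epsilon_j)-E\psi_0(\epsilon)\}-\frac1n\sum_j\delta_j\psi_0'(\epsilon_j)+O\Big(h_0^2+\frac1n\sum_j\delta_j^2\Big).$$

The first and last terms are $o_p(h^2)$. By (A.4), the middle average differs from $\bar\delta E\psi_0'(\epsilon)$ by $\lesssim n^{-1}\sqrt m\sum_l\Delta_l\lesssim h^4$. Dominated convergence gives $E\psi_0'(\epsilon)=-\int\psi_0f'\to-\mathcal I$. The integral is thus $\mathcal IB_n+o_p(h^2)$. Finally, $m^{-1}\sum_iK_i\mathbf z_i=\mathbf M\mathbf e$. □

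The indices with $\chi(v_i)<1$ belong to $\mathcal T=\{i\in\mathcal W:|\epsilon_i|>\Lambda/2\}$, and

$$|\mathcal T|/m\lesssim h^{\nu\lambda}. \tag{A.7}$$

For Theorems 2.1–2.3, take $b=0$ and choose $4(\nu-1)/\nu^2<\lambda<4/(\nu+1)$. For a set of indices $\mathcal E$, put

$$V_{\mathcal E}=\frac1{mh_0^2}\sum_{i\notin\mathcal E}K_i|\mathbf z_i||G_i|.$$

**Lemma A.4.** *There is $\eta>0$ such that, uniformly in $u_0$, $\theta$ and $\mathcal E\subset\{i:|\epsilon_i|>3\Lambda\}$,*

$$\Big|\nabla(Q-Q^o)(\theta)-\mathcal IB_n\mathbf M\mathbf e-\frac1{mh_0^2}\sum_{i\in\mathcal E\cap\mathcal W}K_i\mathbf z_i\gamma_i\Big|\le V_{\mathcal E}+o_p(r_n)+O_p(h^\eta)|\vartheta|.$$

*Proof.* Lemma A.3 handles the part of the gradient weighted by $\chi$. In the other part, $\rho'$ is bounded, and $\chi(v_i)=0$ for $i\in\mathcal E\cap\mathcal W$. For $i\in\mathcal T\setminus\mathcal E$, (2.3) gives

$$|\gamma_i|\le|G_i|+|a_i|+Ch_0\sqrt{\log n}.$$

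By (A.7), the errors beyond $V_{\mathcal E}+o_p(h^2)$ are

$$\lesssim h^{3-\lambda}+h^{\nu\lambda-1}+(h^2+h^{\nu\lambda-2})|\vartheta|.$$

Now $\kappa_n\asymp h^{3-4/\nu}(h/h_0)^2$, while $\lambda<4/\nu$ and $\nu\lambda>4-4/\nu>2$. □

**Proof of Theorem 2.1.** Put $g_n=hm^{1/\nu}$, so that $\kappa_n=g_n/(mh_0^2)$ and $ng_n=m^{1/\beta}$. For small $\varepsilon>0$, let

$$\mathcal E=\{i:|t_i|\le1/\varepsilon,\ \varepsilon\le|\epsilon_i|/m^{1/\nu}\le1/\varepsilon\}.$$

*The indices outside $\mathcal E$.* Between $v$ and the origin, and on $[-1,1]$, the density is at least $cf(v)$. Hence

$$P(|G_i|>s\mid\epsilon_i=v)\le e^{-cnsf(v)}\qquad(0<s\le|v|+1),$$

and $P(|G_i|>|v|+1\mid\epsilon_i=v)\le e^{-cn}$. With $k_i=K_i|\mathbf z_i|$, it follows that

$$E\{\min(1,k_i|G_i|/g_n)\mid\epsilon_i=v,k_i\}\le\min\Big\{1,\frac{Ck_i}{m^{1/\beta}f(v)}\Big\}+e^{-cn}.$$

Integrate against $f(v)$ and sum over $i$. By (A.1), the indices with $|t_i|>1/\varepsilon$ contribute at most

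$$C\int_{|t|>1/\varepsilon}\{K(t)(1+|t|)\}^\beta dt+o(1).$$

Those with $|\epsilon_i|<\varepsilon m^{1/\nu}$ contribute at most $C\varepsilon+o(1)$. The probability that any other index lies outside $\mathcal E$ is at most $C\varepsilon^{\nu-1}$. Thus, for every $s>0$,

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}P(V_{\mathcal E}>s\kappa_n)=0. \tag{A.8}$$

*The indices in $\mathcal E$.* By Poisson convergence of rare events [10, Chapter 3], the points $(t_i,\mathbf x_i,\epsilon_i/m^{1/\nu})$, $i\in\mathcal E$, converge to a finite Poisson process. Its intensity, on the stated ranges, is

$$q(u_0)\,dt\,P(d\mathbf x\mid u_0)\,c_\pm|\xi|^{-\nu-1}d\xi.$$

Given $\mathcal E$ and its observations, the other errors are i.i.d. with density $f\{1+O(h)\}$. The errors in $\mathcal E$ are separated on the scale $m^{1/\nu}\gg g_n$. So the point sets $\{(\epsilon_j-\epsilon_i)/g_n:j\ne i\}$, $i\in\mathcal E$, converge jointly to conditionally independent homogeneous Poisson processes with rates $\tau_i=c_\pm|\xi_i|^{-\nu-1}$.

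The limit of $G_i/g_n$ is therefore Laplace, with characteristic function $\{1+s^2/(4\tau_i^2)\}^{-1}$. The difference between the two smallest distances, divided by $g_n$, has a positive limit.

By the Poisson exponential formula and (A.8), $Z_n$ converges in law. Its characteristic exponent is obtained by integrating, over $q(u_0)\,dt\,P(d\mathbf x\mid u_0)$, the quantity

$$\sum_\pm\int_0^\infty c_\pm\xi^{-\nu-1}\frac{y^2}{1+y^2}\,d\xi,\qquad y=\frac{K(t)|(w_1+tw_2)^T\mathbf x|\,\xi^{\nu+1}}{2c_\pm}.$$

Changing variables to $y$ and using $\int_0^\infty y^{1-\beta}(1+y^2)^{-1}dy=\pi/\{2\sin(\pi\beta/2)\}$ gives (2.5). The exponent is positive for $w\ne0$ because $\Gamma(u_0)$ is positive definite.

*The expansion.* Note that $g_n/h$ grows polynomially. If $|\vartheta|\le g_n/\log n$, the second bound in (2.3) gives $\gamma_i=G_i+o_p(g_n)$ for $i\in\mathcal E$. If $|\vartheta|>g_n/\log n$, the first bound gives

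$$\frac{|\gamma_i|+|G_i|}{mh_0^2}\lesssim h^2|\vartheta|\qquad(i\in\mathcal E).$$

Combining these facts with Lemma A.4 and (A.8), and letting $\varepsilon\to0$, we obtain, uniformly on $\Theta$,

$$\nabla(Q-Q^o)(\theta)=B_n\Omega\mathbf e+\kappa_nZ_n+o_p(r_n)+o_p(1)|\vartheta|. \tag{A.9}$$

Since $r_n\to0$ and $\Theta$ is convex, $Q-Q^o$ is constant up to $o_p(1)$. By (A.2), $\hat\theta$ is consistent, so it is an interior stationary point with probability tending to one.

Put $\theta^*=\hat\theta^o+B_n\mathbf e+\kappa_n\Omega^{-1}Z_n=\theta_0+O_p(r_n)$. On shrinking neighbourhoods of $\theta_0$, (A.3) and (A.9) give

$$\nabla Q(\theta)=\Omega(\theta^*-\theta)+o_p(1)(r_n+|\vartheta|). \tag{A.10}$$

Every consistent stationary point is therefore $\theta^*+o_p(r_n)$. Parts (a) and (b) follow from $\kappa_n/h^2\asymp h^{1-4/\nu}(h/h_0)^2$. □

**Proof of Theorem 2.2.** The nearest-neighbour distances of two or more points in an interval sum to at most twice its length. Hence $\sum_i|G_i|=O_p(n^{1/\nu})$. For $\mathcal E=\{i:|\epsilon_i|>\varepsilon n^{1/\nu}\}$, we also have $\sum_{i\notin\mathcal E}|G_i|\le4\varepsilon n^{1/\nu}$ with probability tending to one.

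As a function of $u_0$, $K_i|\mathbf z_i|$ has $L^p$ norm at most $Ch^{1/p}$. Minkowski's inequality gives

$$\|V_\emptyset\|_p=O_p(R_{n,p}),\qquad \|V_{\mathcal E}\|_p\le C\varepsilon R_{n,p}. \tag{A.11}$$

We record that

$$R_{n,p}/h^2\asymp h^{1/p-5/\nu}(h/h_0)^2,\qquad \kappa_n=o(R_{n,p}).$$

Since $\nu>5/2$, $R_{n,\infty}\to0$. Lemma A.4 with the empty set, together with (A.2), shows that $\hat\theta$ is consistent uniformly in $u_0$. By (A.3),

$$|\hat\theta-\hat\theta^o-B_n\mathbf e|\le CV_\emptyset+o_p(r_n)$$

uniformly in $u_0$. With (A.11), this proves (a).

For (b), the points $\epsilon_i/n^{1/\nu}$ converge to the Poisson process in the statement, and the design points are independent marks. Each limit point almost surely has a unique nearest neighbour. So (2.3) gives $\gamma_i=G_i+o_p(n^{1/\nu})$ uniformly for $i\in\mathcal E\cap\mathcal W$.

Apply Lemma A.4 with this $\mathcal E$, and use (A.3). The function $\hat\theta-\hat\theta^o-B_n\mathbf e$ of $u_0$ differs from

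$$\frac1{\mathcal Imh_0^2}\sum_{i\in\mathcal E}\mathbf M^{-1}K_i\mathbf z_iG_i$$

by at most $\{C\varepsilon+o_p(1)\}R_{n,p}$ in $L^p$. There are $O_p(1)$ summands. With probability tending to one, their centres $u_i$ are more than $3h\log^2n$ from one another and from the boundary. The first $d$ coordinates of the $i$th summand equal

$$K\{(u_i-u_0)/h\}\,\frac{\Gamma(u_i)^{-1}\mathbf x_i\,G_i}{\mathcal I\,q(u_i)\,mh_0^2}$$

up to $o_p(R_{n,p})$ in $L^p$. Their norms therefore combine as an $\ell^p$ sum.

Let $n\to\infty$ and then $\varepsilon\to0$. The limit is finite because $\sum_kD_k$ is at most twice the range of the Poisson process, and it is positive because $\mathbf x_k\ne0$. Finally, $\|\hat{\mathbf g}^o-\mathbf g\|_p+|B_n|=o_p(R_{n,p})$ when $\nu\le5p$, by the bounds following (A.2). □

**Proof of Theorem 2.3.** Put $s=\mathcal Ih_0^2$. By (2.2) and (A.10), as long as $|\theta^{(k)}-\theta_0|\le r_n\log n$,

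$$\theta^{(k+1)}=(1-s)\theta^{(k)}+s(\theta^*+\zeta_k),\qquad |\zeta_k|\le\eta_n(r_n+|\theta^{(k)}-\theta_0|),$$

where $\eta_n=o_p(1)$ does not depend on $k$. Let

$$R=\max\{|\theta^{(0)}-\theta_0|,\ 2|\theta^*-\theta_0|+r_n\}=O_p(r_n).$$

On the event that $\eta_n\le1/4$ and $R\le r_n\log n$, induction shows that all iterates stay within $R$ of $\theta_0$. Thus $\sup_k|\zeta_k|=o_p(r_n)$. Solve the recursion and use $\hat\theta=\theta^*+o_p(r_n)$. □

**Proof of Theorem 2.4.** Let $\check Q$ be the modified criterion. We first show that, for some $\eta>0$ and uniformly in $u_0$ and $\theta$,

$$\nabla(\check Q-Q^o)=\mathcal IB_n\mathbf M\mathbf e+o_p(h^2)+O_p(h^\eta)|\vartheta|. \tag{A.12}$$

For modification 1, take $b=n^{-1/2}\asymp h^{5/2}$ and $\lambda=3/(\nu+1)<1$ in Lemma A.3. For $|v|\ge\Lambda$ we have $f(v)\le Ch^3$, so Lemma A.2 gives $\tilde f_i'\lesssim h^{5/2}$ and $S_i\lesssim1$. By (A.7), the terms weighted by $1-\chi$ contribute $\lesssim h^{3\nu/(\nu+1)}=o(h^2)$.

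It remains to replace $\rho_b'$ by $\rho'$. The function $\sigma=\rho_b'-\rho'$ satisfies $E\sigma(\epsilon)=0$ and $|\sigma|+|\sigma'|\le Cb/(f+b)$. Also $E[b/\{f(\epsilon)+b\}]\le Cb^\beta$ by (A.1). Bernstein's inequality and the mean value theorem give

$$\frac1m\sum_iK_i\mathbf z_i\sigma(v_i)\lesssim(b^\beta/m)^{1/2}+1/m+b^\beta(|\vartheta|+h^2).$$

This proves (A.12) for modification 1.

For modification 2, take $b=0$ and $3/\nu<\lambda<4/(\nu+1)$, which is possible since $\nu>3$. Then $\lambda<1$. The nearest residual to $v_i$ is now within $|a_i|+|\delta_i|$. The first bound in (2.3) remains valid when $j=i$ is included, so the score is $\lesssim h^{-1}+h^{-2}|\vartheta|$. By (A.7), the terms weighted by $1-\chi$ contribute $\lesssim h^{\nu\lambda-1}+h^{\nu\lambda-2}|\vartheta|$. Together with Lemma A.3, this proves (A.12) again.

By (A.2), (A.3) and (A.12), the maximizer of $\check Q$ equals $\hat\theta^o+B_n\mathbf e+o_p(h^2)$ uniformly in $u_0$. The proof is completed by

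$$\frac1n\sum_j\tilde\epsilon_j=\frac1n\sum_j\epsilon_j-\bar\delta=-B_n+o_p(h^2).\qquad\square$$
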